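# Exact Spin Elimination Can Slow Metropolis Search Exponentially on Cubic Max-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact spin elimination preserves the minimum energy of an Ising model and never raises an energy barrier. We show that it can nevertheless slow search exponentially. We measure search by the expected time for random-site Metropolis dynamics to reach a ground state from the worst starting configuration. We construct unweighted cubic Max-Cut instances on $N$ vertices for which this time is polynomial at a suitable temperature. If spins with at most three neighbours in the fill graph are eliminated until none remains, in any order, the time becomes $2^{\Omega(N)}$ at every fixed temperature. For one order, every annealing schedule needs exponential time from a uniformly random start.

For models with bounded degree and couplings at inverse temperature $O(\log N)$, removing $m$ spins loses at most a factor $2^m$, up to polynomial factors. If the removed clusters have bounded size, it gains at most the same factor. Both limits are attained. Finally, every sufficiently large cubic Max-Cut instance on $n$ vertices is an exact reduction of one with $O(n\log n)$ vertices and polynomial search time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time solver given only the reduced couplings can always undo the loss.

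## 1 Introduction

An Ising problem asks for a ground state of a Hamiltonian $H$ on spins $s\in\{-1,+1\}^N$. If the terms containing $s_a$ sum to $s_aP_a$, minimizing over that spin replaces them by $-|P_a|$. Repeating this step on $m$ spins $y$ leaves the reduced Hamiltonian

$$\bar H(x)=\min_y H(x,y) \tag{1}$$

on the retained spins $x$. The operation is classical in pseudo-Boolean optimization and spin-glass reduction [2, 3].

Berloff [1] turns it into a compiler with resource limits and reports time-to-solution gains of about 34 and 11 on two families of spin glasses. That paper also proves that a third of the spins of a zero-field model on a connected cubic graph other than $K_4$ can be removed while keeping the model pairwise. It cautions that exactness need not imply faster search. The losses it observes are attributed to preprocessing and to the cost of the new interactions, and it gives no bound on the change in the number of search steps.

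The energy landscape suggests that this number should only fall. Every path of single flips for $H$ projects to a path for $\bar H$ along which the energy is no larger. Every local minimum of $\bar H$ lifts to a local minimum of $H$. However, Eq. (1) forgets how many configurations $y$ attain or approach the minimum. We determine how much this lost entropy can matter.

Entropy can select among low-energy states [4], and decorated bonds can have effective couplings that change sign with temperature [5]. The closest construction is due to Dickson [6], who adds degenerate auxiliary spins to create or remove perturbative crossings in quantum annealing. A numerical study of summing out auxiliary spins appears in [7]. Sasaki [8] bounds Metropolis search by counting low-energy states. Lower bounds for varying temperatures are known for matchings [9] and independent sets [10]. We use ideas from these works, together with standard Markov-chain comparisons [11–13]. To our knowledge, they give neither a proved separation between a Max-Cut instance and its exact reduction nor sharp limits on the effect of elimination.

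A *Metropolis step* at inverse temperature $\beta$ chooses a spin uniformly and flips it with probability $\min(1,e^{-\beta\Delta H})$. The *search time* $T_\beta(H)$ is the expected number of steps to reach a ground state, maximized over starting configurations. We ask how much elimination can change this time, whether the pairwise reductions used for cubic Max-Cut are safe, and whether a better solver could repair any damage.

Under the boundedness assumptions of Section 2.1, the worst-case change is a factor of two per removed spin, in either direction (Propositions 2.1 and 2.3). Pairwise elimination, run to completion, can turn a polynomial search time into an exponential one for every elimination order (Proposition 2.5). The reductions of easy cubic instances are, as a class, NP-hard (Proposition 2.6).

The Results contain the bounds and constructions. The Methods prove the three Markov-chain lemmas that they use.

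## 2 Results

Throughout, $z=e^{-\beta}$, and $\Lambda$ bounds the energy change caused by one flip. The Max-Cut Hamiltonian $H_G=\sum_{ij\in E(G)}(1+s_is_j)/2$ counts uncut edges. A *cluster* is a connected component of the eliminated spins in the original interaction graph. Its *boundary* is the set of retained spins adjacent to it.

### 2.1 The largest possible loss and gain

*The discarded entropy.* Put $w=e^{-\beta H}$, $\bar w=e^{-\beta\bar H}$ and $W(x)=\sum_y w(x,y)$. Let $\delta_a$ be the smallest value of $|P_a|$ when spin $a$ is removed. Then

$$\bar w(x)\le W(x)\le\Gamma\,\bar w(x),\qquad \Gamma=\prod_a\left(1+e^{-2\beta\delta_a}\right)\le 2^m. \tag{2}$$

Indeed, $H-\bar H=\sum_a(s_aP_a+|P_a|)$. Summing over the spins in elimination order gives one factor $1+e^{-2\beta|P_a|}\le 1+e^{-2\beta\delta_a}$ at each step.

**Proposition 2.1 (At most a factor of two per spin).**

(i) For every Hamiltonian and every sequence of eliminations,

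$$T_\beta(\bar H)\le 3N(1+\beta\Lambda)\,\Gamma\,T_\beta(H).$$

(ii) Suppose that each cluster has at most $\ell$ spins, and that the clusters adjacent to any one retained spin have fewer than $\ell$ spins in total. Then

$$T_\beta(H)\le 6N^4(1+\beta\Lambda)(2e^{\beta\Lambda})^{\ell}\,\Gamma\,\bigl(1+T_\beta(\bar H)\bigr).$$

For bounded $\Lambda$ and $\ell$ and $\beta=O(\log N)$, both prefactors of $\Gamma$ are polynomial in $N$.

*Proof.* For a function $F$ of the spins, define

$$\|F\|^2=\sum_s w(s)F(s)^2,\qquad D(F)=\sum_{s\sim s'}\min\{w(s),w(s')\}\,(F(s)-F(s'))^2,$$

where the second sum runs over unordered pairs differing in one spin. Let $\rho(H)$ be the largest value of $\|F\|^2/D(F)$ over nonzero $F$ that vanish on the ground states, with $\rho=0$ for constant $H$. For functions of $x$ alone, we use the same notation with $\bar w$ in place of $w$. Lemma 4.1 gives

$$N\rho(H)\le T_\beta(H)\le 3N^2(1+\beta\Lambda)\rho(H). \tag{3}$$

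The bound $\Lambda$ also holds for $\bar H$, so Eq. (3) applies to $\bar H$ with its own spin count.

(i) Let $f$ vanish on the ground states of $\bar H$, and set $F(x,y)=f(x)$. Then $F$ vanishes on the ground states of $H$, and $\|F\|^2\ge\|f\|^2$. By Eq. (2),

$$\sum_y\min\{w(x,y),w(x',y)\}\le\min\{W(x),W(x')\}\le\Gamma\min\{\bar w(x),\bar w(x')\}.$$

Hence $D(F)\le\Gamma D(f)$ and $\rho(\bar H)\le\Gamma\rho(H)$. Equation (3) gives (i).

(ii) Choose a minimizer $y(x)$ in Eq. (1) whose value on each cluster depends only on the boundary of that cluster. Let $F$ vanish on the ground states of $H$. Then $f(x)=F(x,y(x))$ vanishes on those of $\bar H$, and

$$\|F\|^2\le 2\Gamma\rho(\bar H)D(f)+2\sum_{x,y}w(x,y)\,(F(x,y)-f(x))^2. \tag{4}$$

For $x\sim x'$, join $(x,y(x))$ to $(x',y(x'))$ by flipping each differing spin once. There are at most $\ell$ flips, so all weights on the path are at least $e^{-\beta\Lambda\ell}\bar w(x)$. Each path has length at most $N$, and each transition lies on at most $N$ paths. Cauchy–Schwarz gives $D(f)\le N^2e^{\beta\Lambda\ell}D(F)$.

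Next join $(x,y)$ to $(x,y(x))$ by correcting spins in a fixed order, cluster by cluster. Consider a transition $s\to s'$ within a cluster $C$. Every starting point whose path uses it agrees with $s$ on $x$ and on all later clusters. Summing its weight over the spins of $C$ costs a factor at most $(2e^{\beta\Lambda})^\ell$. The earlier clusters are optimal in $s$, so summing over them costs at most $W(x)/\bar w(x)\le\Gamma$.

These starting points therefore have total weight at most $(2e^{\beta\Lambda})^\ell\,\Gamma\min\{w(s),w(s')\}$. By Cauchy–Schwarz, the last sum in Eq. (4) is at most $N(2e^{\beta\Lambda})^\ell\,\Gamma D(F)$. Thus

$$\rho(H)\le 2N^2(2e^{\beta\Lambda})^\ell\,\Gamma\,(1+\rho(\bar H)),$$

and Eq. (3) gives (ii). ∎

**Corollary 2.2 (Removing a colour class).** Suppose that an independent set is eliminated from an unweighted cubic Max-Cut instance, as in the capacity bound of [1]. For $\log N\le\beta=O(\log N)$, the quantities $1+T_\beta(H)$ and $1+T_\beta(\bar H)$ differ by at most a polynomial factor.

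*Proof.* Here $\Lambda=3$, $\ell=4$ and $\delta_a=1/2$, so $\Gamma\le(1+1/N)^N\le e$. ∎

### 2.2 A frustrated ring attains both bounds

*The model.* Let $n\ge4$ be even. Layer $i\in\mathbb Z_n$ contains two spins $a_i,b_i$. It is *rigid* if $a_i=b_i$ and *soft* otherwise. A *clause* is a triple $(a_i,b_i;c)$ with $c\in\{a_{i+1},b_{i+1}\}$. Define

$$K=\sum_{\text{clauses }(a,b;c)}\mathbf 1[a=b=c]+\mathbf 1[a_0\ne b_0]. \tag{5}$$

Since $\mathbf 1[a=b=c]=(1+ab+ac+bc)/4$, this model is pairwise and has no fields. Its geometry is the chain of edge-sharing tetrahedra [14].

At energy zero, layer 0 is rigid, and each rigid layer forces the next to be rigid with the opposite sign. There are therefore two ground states. The $2^n$ configurations in which every layer is soft have energy one.

We now add degenerate spins $u_i,v_i$, in the spirit of [6]:

$$K'=K+\sum_i\left(\tfrac12u_i(a_i-b_i)+\mathbf 1[a_i\ne b_i]\right),$$

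$$K''=K'+\sum_i\left(\tfrac12v_i(a_i+b_i)+\mathbf 1[a_i=b_i]\right).$$

Each added bracket has minimum zero over its new spin. Eliminating the $v_i$ takes $K''$ to $K'$, and eliminating the $u_i$ takes $K'$ to $K$. Each reduction removes $m=n$ mutually nonadjacent spins of degree two, and all degrees are at most seven.

**Proposition 2.3 (The factor of two is sharp).** At every $\beta$, both $T_\beta(K'')$ and $T_\beta(K)$ are at least $2^{n-1}$. At $\beta=2\log n$, we have $T_\beta(K')=n^{O(1)}$.

At this temperature, the first reduction gains a factor $2^m$ and the second loses it again, up to polynomial factors.

*Proof.* The model $K''$ has $2^{n+1}$ ground states and at least $4^n$ states of energy one. Lemma 4.2 gives the bounds for $K''$ and $K$.

For $K'$, drop the last term of Eq. (5), which can only increase the partition function. Summing over $u_i$ gives weight $2$ to a rigid layer and $1+z^2$ to a soft layer. Let $M$ be the resulting $4\times4$ transfer matrix. Let $\psi$ equal $1$ on soft states and $1/n$ on rigid states. Then

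$$(M\psi)(\text{soft})=(1+z^2)\left(2+\frac2n\right),\qquad (M\psi)(\text{rigid})=2\left(\frac{1+z^2}{n}+2z\right).$$

For $z=n^{-2}$, this gives $M\psi\le(2+O(1/n))\psi$, so $\operatorname{tr}M^n=O(2^n)$. The $2^{n+1}$ ground states thus have Gibbs probability bounded away from zero. Ordering the spins layer by layer, we can apply Lemma 4.3(a). ∎

### 2.3 Changing the schedule does not help

The bound for $K$ concerns a fixed temperature and the worst start. We now remove both restrictions. An *adaptive schedule* chooses $\beta\in[0,\infty]$ before each spin is drawn, using any information about the instance and the past.

**Proposition 2.4 (All schedules fail on the ring).** Let $n\ge54$. From a uniformly random start and under any adaptive schedule, the probability of visiting a ground state of $K$ within $t$ Metropolis steps is at most $2(t+1)e^{-n/400}$.

*Proof.* Put $\sigma_i=(-1)^i(a_i+b_i)/2$ and $h_i=\sigma_{i-1}+\sigma_{i+1}$. Then

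$$K=\sum_i(\sigma_i^2-\sigma_i\sigma_{i+1})+1-\sigma_0^2.$$

Call a proposed flip *free* if it does not raise the energy. A layer $i\ne0$ has two proposals.

- If the layer is rigid, both make it soft, at cost $\sigma_ih_i-1\le1$. Both are free if a neighbouring layer is soft.
- If the layer is soft, they make it rigid, at costs $1\pm h_i$. At most one is free, and neither is free if both neighbouring layers are soft.

Let $\xi_i$ indicate that layer $i$ is soft, and define

$$V=3\sum_{i=2}^{n-2}\xi_i+3\sum_{i=2}^{n-3}\xi_i\xi_{i+1}+2\xi_1\xi_2+2\xi_{n-2}\xi_{n-1}.$$

This function ignores layer 0 and vanishes at the ground states. It is nondecreasing in each $\xi_i$ and changes by at most $9$ in one step. Set $\eta=1/200$ and $\varphi(d)=e^{-\eta d}-1$, so that $\varphi(d)\le-\eta d+\eta^2d^2$ for $|d|\le9$.

We claim that $\Psi=e^{-\eta V}$ has nonpositive drift whenever $V\le n/2$. In this case the number $k$ of soft layers in $J=\{2,\dots,n-2\}$ is at most $n/6$. Write each acceptance probability as $(1-z)\mathbf 1[\text{free}]+r$. Then $0\le r\le z$, with $r=z$ for every proposal that softens a layer $i\neq0$. We bound the two parts of the drift separately.

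*Free proposals.* Consider the maximal soft intervals in $J$. Call an end of an interval *ordinary* if it faces a layer of $J$, and *exceptional* if it faces layer $1$ or $n-1$. Each interval has an ordinary end, because $k<|J|$.

A free proposal that makes a layer of $J$ rigid requires a rigid neighbour, so it lowers $V$ by at most $6$. Charge it to an end facing such a neighbour.

The rigid layer facing an ordinary end has two free proposals. If it touches only one interval, each raises $V$ by at least $6$, and we charge both to that end. If it separates two intervals, each raises $V$ by $9$, and we charge one to each. The sum of $\varphi(\Delta V)$ charged to an ordinary end is therefore at most

$$\varphi(-6)+\max\{2\varphi(6),\varphi(9)\}\le-3\eta+117\eta^2.$$

To an exceptional end, also charge the free proposals of the layer it faces. According as that layer is soft or rigid, the total is at most $\varphi(-2)$ or $\varphi(-6)+2\varphi(2)$. Both are at most $2\eta+44\eta^2$.

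Each interval thus contributes at most $-\eta+161\eta^2<0$. No uncharged free proposal lowers $V$.

*The remainder.* Each rigid layer of $J$ contributes at most $2z\varphi(3)\le-5\eta z$ to $\sum r\,\varphi(\Delta V)$. Each of the other $k+2$ layers that affect $V$ contributes at most $2z\varphi(-9)\le19\eta z$. The total is at most

$$\eta z\,\bigl(19(k+2)-5(n-3-k)\bigr)\le\eta z\,(53-n)\le0.$$

This proves the claim.

If $V>n/2$, the next value of $\Psi$ is at most $e^{-\eta(n/2-9)}\le2e^{-n/400}$. Every step therefore raises the conditional mean of $\Psi$ by at most this amount. Initially,

$$\mathbb E\Psi\le\left(\frac{1+e^{-3\eta}}2\right)^{n-3}\le e^{-\eta(n-3)}\le e^{-n/400}.$$

Stop the process at its first ground state, where $\Psi=1$, and apply Markov's inequality. ∎

The bound also applies to each replica in parallel tempering with uniformly random starts, because the temperature of a replica follows an adaptive schedule.

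### 2.4 Cubic Max-Cut: from polynomial to exponential search

*The reduction rule.* The Max-Cut tests in [1] use the *fill graph*. Eliminating a spin makes its neighbours pairwise adjacent in this graph, and edges are kept even if their couplings cancel. A *complete pairwise reduction* repeatedly eliminates a spin with at most three fill neighbours until none remains.

Two retained spins are fill neighbours exactly when they are originally adjacent or border a common cluster. The fill neighbours of a spin at its removal form the boundary of the cluster it joins. Every cluster therefore has at most three boundary spins.

*Plugs.* A *plug* is a copy of $K_4$ with one edge subdivided. The subdividing vertex $o$ is joined to a host vertex by one edge. By spin reversal, neither the minimum energy nor the partition function of a plug depends on its host. We use plugs to raise degrees to three, and omit their constant contributions. Eliminating the two vertices not adjacent to $o$, then the two adjacent to it, and then $o$ removes a plug with at most three neighbours at each step.

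*The graph.* For each clause $(a,b;c)$, take a pentagon $p,p',q',q,r$ and add the *connecting edges* $ap$, $bq$ and $cr$. For the single clause $(a_0,b_0;a_1)$, use a square $p,p',q,r$ instead. Attach a plug to each primed vertex.

We call $p,q,r$ *ports*, a cycle with its plugs a *gadget*, and the $a_i,b_i$ *variables*. Each variable lies in three clauses. The resulting graph $G_n$ is connected, simple and cubic, with $N=32n-6$ vertices.

**Proposition 2.5 (Exponential loss for every order).**

(i) For $\log n\le\beta=O(\log n)$, we have $T_\beta(H_{G_n})=n^{O(1)}$.

(ii) Every complete pairwise reduction $\bar H$ of $H_{G_n}$ satisfies $T_\beta(\bar H)\ge2^{n-1}-1$ at every $\beta$.

(iii) One complete pairwise reduction equals $K$ up to a constant, so Proposition 2.4 applies to it.

By (i) and Markov's inequality, any schedule that stays at such a temperature for a large enough polynomial number of steps solves the original instance with high probability.

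*Proof.* A pentagon has at least one uncut edge. Together with its connecting edges, it has energy one exactly when the connecting edges are cut and only one cycle edge is uncut. This happens in three ways if $a=b\ne c$ and in one way if $a\ne b$. If $a=b=c$, the minimum energy is two.

The square has minimum energy zero if $a=b\ne c$ and one otherwise. This minimum equals $\mathbf 1[a=b=c]+\mathbf 1[a\ne b]$. Minimizing over all gadgets therefore gives $K$ plus a constant.

(iii) In each gadget, eliminate the plugs, the primed vertices, and then $p,q,r$. Each step involves at most three fill neighbours. Afterwards every variable has five.

(i) Divide the partition function of each pentagon by $z$. The result is $3+O(z)$ if $a=b\ne c$, $1+O(z)$ if $a\ne b$, and $O(z)$ otherwise. Its sum over $c$ is at most $3+O(z)$ for all $a,b$.

Cut the ring open by treating layer $n$ as independent of layer $0$, which can only increase the partition function. Summing layer by layer bounds it by $O(1)(3+O(z))^{2n-1}$. The ground states contribute $2\cdot3^{2n-1}$. For $z\le1/n$, their Gibbs probability is therefore bounded away from zero. Lemma 4.3(a) applies with the layer-by-layer order.

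(ii) We first show that *no cluster contains both ends of a connecting edge*. Consider the first step at which one does. Before this step, each cluster is a single variable or lies within one gadget. The new cluster therefore contains exactly one variable $v$, together with an adjacent port.

From that port, two paths run in opposite directions around the cycle to the other two variables of the clause. Each of the three clauses of $v$ contains a variable belonging to neither of the other two. Hence two more paths run from $v$, through its other gadgets, to two further variables. The four paths are disjoint apart from their starting points, and all end outside the cluster. The cluster thus has at least four boundary spins, a contradiction.

Next, *every plug is eliminated*. Suppose that a nonempty set $S$ of its spins remains. If $|S|=5$, any of them other than $o$ is eligible. Otherwise, each spin of $S$ needs a fill neighbour outside the plug to be ineligible. There are two cases.

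- If $o\in S$, this forces $S=\{o\}$. The fill neighbours of $o$ are then its host or the other boundary spins of the host's cluster.
- If $o\notin S$, every spin of $S$ borders the cluster of $o$. All its fill neighbours then lie on the boundary of that cluster.

In both cases some spin has at most two fill neighbours, contradicting completeness.

Finally, *every primed vertex is eliminated*. A remaining primed vertex gets at most two fill neighbours from each direction around its cycle. It can get two from both only if $p$, $q$ and any other primed vertex on the cycle have been eliminated. In that case $a$, $b$ and at least one of $r,c$ remain. Its fill neighbours are then $a$, $b$ and the first retained spin among $r,c$, so it is eligible.

Only variables and ports remain. In a ground state of $H_{G_n}$, the variables take one of two configurations and all connecting edges are cut. Hence $\bar H$ has at most two ground states.

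Let $E_0$ be the minimum energy. Each of the $2^n$ all-soft configurations extends to a state of energy $E_0+1$ in which the connecting edges of all pentagons are cut. Every $b_i$ lies on such an edge, and at least one end of that edge remains. These $2^n$ states therefore have distinct restrictions to the retained spins. At least $2^n-2$ of the restrictions have reduced energy exactly $E_0+1$, and Lemma 4.2 gives (ii). ∎

### 2.5 Every cubic instance is the reduction of an easy one

The ring defeats annealing, but dynamic programming solves it. We now show that the reduced problem can be any cubic instance at all. In this subsection, couplings that vanish are not counted as neighbours.

**Proposition 2.6 (Easy instances with a prescribed reduction).** For every sufficiently large $n$ there is $\beta_n=\Theta(\log n)$ with the following property. For every simple cubic graph $G$ on $n$ vertices, there is a connected simple cubic graph $G^\ast$ on $O(n\log n)$ vertices such that:

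(i) a sequence of eliminations, each involving at most three nonzero couplings, takes $H_{G^\ast}$ to $H_G$ plus a constant;

(ii) $T_{\beta_n}(H_{G^\ast})\le n^{C}$, for an absolute constant $C$.

*Proof.* We use entropy to cancel the edges of $G$ at one temperature and to guide the search to a maximum cut. Let $k=\lceil2\log_2n\rceil$ and $2^{-k}/10\le z\le2^{-k}$.

*Ladders.* A ladder with terminals $u_0,v_0$ has two paths $u_0\cdots u_{k+1}$ and $v_0\cdots v_{k+1}$, called rails. For each $1\le j\le k$ it has a rung, consisting of a triangle $pqr$, a path of length two from $u_j$ to $p$, and the edge $qv_j$. A *closed* ladder also has the edge $u_{k+1}v_{k+1}$, while an *open* ladder does not.

A rung has minimum energy one for all $u_j,v_j$. It has two minimizers if $u_j=v_j$ and one otherwise. After division by a common factor, summing over a rung gives weight $g=2+O(z)$ if $u_j=v_j$ and $1$ otherwise. Note that $g^j=2^j(1+O(kz))$ for $j\le k$, and that $g^k=\Theta(1/z)$.

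*Closed ladders.* The rails and the closing edge form a path of odd length $2k+3$. The minimum energy of the ladder is therefore $\mathbf 1[u_0=v_0]$ plus a constant.

If $u_0\ne v_0$, this path has an even number of uncut edges. The configuration with none has weight $1$, and the others contribute $O(k^2z^2g^k)$. If $u_0=v_0$, the number is odd. A single uncut edge has weight $zg^k$ if it is the closing edge, and $zg^j$ if it is a rail edge between levels $j$ and $j+1$. The two partition functions are thus

$$Z_{\ne}=1+O(k^2z),$$

$$Z_{=}=z\Bigl(g^k+2\sum_{j=0}^kg^j\Bigr)+O(k^3z^2)=5\cdot2^kz+O(k^2z).$$

By continuity, $Z_==Z_\ne$ for some $z$ in the stated interval. Fix this value $z=e^{-\beta_n}$. At this temperature a closed ladder induces no interaction between its terminals. For either terminal state, the same estimates show that it has minimum energy with probability $1-O(k^2z)$.

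*Open ladders.* All rail edges can be cut whatever the terminals, so the minimum energy is constant. However,

$$Z_==g^k(1+O(kz)),\qquad Z_\ne\le1+O(kz)g^k=O(k).$$

Thus $Z_\ne/Z_==O(kz)$, and the ladder prefers equal terminals. Subdividing $u_0u_1$ makes it prefer unequal terminals, with the same estimates. In the preferred state it has minimum energy with probability $1-O(kz)$.

*Construction.* Fix a maximum cut $s^\ast$ of $G$. At each vertex $s_i$, add a path $s_i,s_i',s_i''$, and move one of the three edge ends at $s_i$ to $s_i''$. These $3n$ vertices form the *skeleton*. Its *target* configuration is $s_i=-s_i'=s_i''=s_i^\ast$.

Replace every edge of $G$ by a closed ladder. For $i<n$, join $s_i''$ to $s_{i+1}'$ by an open ladder that prefers their relative sign in the target. Attach plugs until all degrees are three. This is $G^\ast$, and it has $O(nk)$ vertices.

(i) Eliminate the plugs, the rungs, and then the rails from their far ends. Once the plugs are gone, each step can be taken at a spin with at most two neighbours. Every closed ladder becomes an edge, and every open ladder becomes a constant. What remains is $G$ with some edges replaced by odd paths. Eliminating the $s_i'$ and $s_i''$ leaves $H_G$ plus a constant.

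(ii) The closed ladders drop out of the Gibbs marginal of the skeleton. This marginal is therefore an Ising measure on the path $s_1',s_1'',s_2',s_2'',\dots$ with the $s_i$ as leaves, and its couplings are $O(\beta_n)$. On this tree the relative signs along the edges are independent. Each agrees with the target with probability $1-O(kz)$.

Given the target or its reversal, all ladders and plugs have minimum energy with probability $1-O(nk^2z)$. Such a configuration is a ground state. Since $z\le n^{-2}$, the ground states have Gibbs probability $1-o(1)$.

Conditional on the skeleton, the ladders are independent. Listing them one after another, level by level, leaves a bounded number of edges across every cut. The tree has such an order as well, so Lemma 4.3(b) applies. ∎

**Corollary 2.7 (No general repair).** Consider the reductions, as in Proposition 2.6(i), of unweighted cubic instances on $N$ spins whose search time at some temperature is at most $N^C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm that is given only the reduced couplings and runs in time $N^{O(1)}$ finds a ground state of each of them with probability at least $2/3$.

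*Proof.* By Proposition 2.6, such an algorithm would solve Max-Cut on all large cubic graphs. Max-Cut is NP-hard at maximum degree three [15], and attaching plugs makes the graph cubic. ∎

The graph $G^\ast$ depends on a maximum cut of $G$, so the construction is not a method for solving $G$. It shows that a Hamiltonian can carry the answer in a form that Metropolis dynamics reads and exact elimination erases.

## 3 Discussion

The search gains reported in [1] cannot be extended to a general guarantee, even up to a polynomial factor. This remains true for unweighted cubic graphs, pairwise output, free preprocessing and the best order of complete elimination. In the other direction, the gain can reach a factor of two per removed spin. Under the boundedness assumptions of Section 2.1, it can exceed this only by a polynomial factor.

Under those assumptions, every exponential change in search time is accounted for by the discarded entropy, which $\Gamma$ bounds. A compiler already tabulates each $|P_a|$, so it can compute $\Gamma$ at little cost. A limit on $\Gamma$, alongside the limits on neighbours and interaction order, would certify the largest possible loss at a chosen temperature. Ties and near-ties in the local tables consume this budget.

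Our examples are worst-case constructions and do not contradict the measured gains on Gaussian instances. The unconditional bounds concern random-site updates, and we have not proved them for deterministic sweeps. It remains open whether the discarded entropy helps or hinders search on random cubic graphs.

## 4 Methods

We write $\pi$ for the Gibbs measure and $\mathcal G$ for the set of ground states.

### 4.1 Search time and counting

**Lemma 4.1.** Equation (3) holds.

*Proof.* Assume that $H$ is not constant, and let $Q$ be the Metropolis matrix restricted to states outside $\mathcal G$. It is nonnegative and self-adjoint for the weights $w$, and $\langle F,(I-Q)F\rangle_w=D(F)/N$. Its spectral radius is therefore $1-1/(N\rho)$. Starting from a normalized nonnegative left eigenvector for this eigenvalue gives a geometric hitting time of mean $N\rho$.

From any start, the probability of avoiding $\mathcal G$ for $t$ steps is at most $\pi_{\min}^{-1/2}(1-1/(N\rho))^t$. Summing the smaller of this bound and one gives

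$$T_\beta\le N\rho\left(2+\tfrac12\log\pi_{\min}^{-1}\right).$$

Finally, $\log\pi_{\min}^{-1}\le N(1+\beta\Lambda)$. ∎

The next lemma is a form of the density-of-states argument of [8].

**Lemma 4.2.** If $H$ is integer-valued with minimum $E_0$ and has $L$ states of energy $E_0+1$, then $T_\beta(H)\ge L/|\mathcal G|$ at every $\beta$.

*Proof.* Let $F$ indicate the complement of $\mathcal G$. Then $\|F\|^2\ge Le^{-\beta(E_0+1)}$ and $D(F)\le N|\mathcal G|e^{-\beta(E_0+1)}$. Apply Eq. (3). ∎

### 4.2 Polynomial upper bounds

Consider a measure proportional to $e^{-\Phi}$, where $\Phi$ is pairwise and may have fields. It has *width* at most $b$ if the spins can be ordered so that the couplings of $\Phi$ leaving any initial segment have total absolute value at most $b$. The following lemma combines the cutwidth argument of [12] with a decomposition as in [13].

**Lemma 4.3.** Suppose that $\Lambda=O(1)$, $\beta=O(\log N)$ and $\pi(\mathcal G)$ is bounded away from zero. Then $T_\beta(H)=N^{O(1)}$ in either of the following cases:

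(a) $\pi$ has width $O(\log N)$;

(b) the spins split as $(x,y)$ so that the marginal of $x$ and every conditional law of $y$ are pairwise measures of width $O(\log N)$.

*Proof.* Let $D_\pi$ denote $D$ with weights $\pi$, and put $\kappa=e^{\beta\Lambda}$. One flip changes $\pi$, its marginals and its conditional laws by a factor at most $\kappa$. If $F$ vanishes on $\mathcal G$, Cauchy–Schwarz gives $\operatorname{Var}_\pi F\ge\pi(\mathcal G)\,\mathbb E_\pi F^2$. By Eq. (3), it suffices to prove $\operatorname{Var}_\pi F\le N^{O(1)}D_\pi(F)$ for all $F$.

(a) Join each pair $s,s'$ by correcting spins in an order of width $b$. For a state $u$ on this path, let $u'$ make the opposite choice between $s$ and $s'$ at every site. Only couplings across one cut are affected, so

$$\pi(s)\pi(s')\le e^{4b}\pi(u)\pi(u').$$

The transition leaving $u$, together with $u'$, determines $(s,s')$. Applying Cauchy–Schwarz along the paths and summing over $u'$ gives $\operatorname{Var}_\pi F\le N\kappa e^{4b}D_\pi(F)$.

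(b) By (a), the marginal and the conditional laws satisfy this variance inequality with a common constant $A=N^{O(1)}$. Put $f(x)=\mathbb E[F\mid x]$ and $B=\mathbb E\operatorname{Var}(F\mid x)$, so that $B\le A\,D_\pi(F)$. For $x\sim x'$ and every $y$,

$$(f(x)-f(x'))^2\le3\left[(f(x)-F(x,y))^2+(F(x,y)-F(x',y))^2+(F(x',y)-f(x'))^2\right].$$

Multiply by $\min\{\pi(x,y),\pi(x',y)\}$, whose sum over $y$ is at least $\pi(x)/\kappa$. Summing over $y$ and all pairs bounds the marginal form of $f$ by $3\kappa(NB+D_\pi(F))$. Hence

$$\operatorname{Var}_\pi F=B+\operatorname{Var}f\le\bigl(A+3\kappa A(NA+1)\bigr)D_\pi(F).$$

This is the required inequality. ∎
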